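# A Polynomial-Time Quantum Algorithm for Partition Functions of Trivalent Lee–Yang Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm that approximates partition functions with complex weights to *relative* error. It applies to every network of Lee–Yang tensors with at most three legs each. If the network has $m$ edges, each with activity $z$ where $|z|\le 1-\eta$, the algorithm reaches relative error $\epsilon$ in $\tilde O(m/(\eta\epsilon))$ steps of a quantum walk. It uses no Markov chain and no cooling schedule.

For the ferromagnetic Ising model on any $n$-vertex graph, we locate all Lee–Yang zeros to precision $\eta$, and approximate the partition function at any complex field at distance at least $\eta$ from them, in time $\mathrm{poly}(n,1/\eta,1/\epsilon)$. We also treat two-local quantum magnets with nonnegative longitudinal fields, in which each longitudinal coupling is ferromagnetic and at least the trace norm of the transverse coupling. For these we approximate $\mathrm{tr}\,e^{-\beta H}$ and prepare the Gibbs state at every temperature, in time polynomial in the system size, $\beta$, the coupling strength and $1/\epsilon$. We know of no classical polynomial-time algorithm for these tasks.

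The main step is a spectral form of the Lee–Yang theorem. We construct an efficiently implementable operator, on an exponentially large forest, whose moments are the inverse power sums of the zeros.

## 1 Introduction

Partition functions encode the thermodynamics of a physical system and the answers to many counting problems. A basic example is the ferromagnetic Ising model on a graph $G=(V,E)$, with edge weights $b_{uv}\in[0,1]$ and external field $\lambda$:

$$Z_G(\lambda)=\sum_{s\in\{0,1\}^V}\lambda^{|s|}\prod_{uv\in E:\ s_u\ne s_v}b_{uv}.\tag{1}$$

Exact evaluation is #P-hard, so one asks for an estimate with relative error $\epsilon$.

When all weights are positive, the usual method is simulated annealing with a rapidly mixing Markov chain [JS93, SVV09]. Quantum computers accelerate it [WCNA09, Mon15, HW20]. Cornelissen and Hamoudi [CH23] obtained a cost of $\tilde O(\log^{3/4}|\Omega|/(\epsilon\sqrt\delta))$ walk steps for a state space $\Omega$ and spectral gap $\delta$, where $\tilde O$ hides polylogarithmic factors. Amortized versions appear in [CAG26]. These algorithms start from a classical sampler, so they need positive weights and their advantage is polynomial. Quantum algorithms for complex weights exist [AAEL07, AL10], but their error is additive, on a scale that can be exponentially larger than the partition function.

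A second method relies on the location of zeros. Lee and Yang [LY52] proved that all zeros of $Z_G$ lie on the unit circle. Their theorem extends to networks of tensors that have no zeros in the open unit polydisk, and hence to quantum ferromagnets [Asa70, SF71]. Barvinok's method [Bar16] turns this into an algorithm by truncating the Taylor series of $\log Z$. At a fixed distance $\eta$ from the circle, it runs in polynomial time for bounded-degree Ising models [LSS19] and in quasi-polynomial time for various quantum systems [HMS20, WBGL26]. However, it needs more than $1/\eta$ coefficients, and its cost is exponential in their number. On the circle itself, approximation can be #P-hard [BGPR22].

The regime $\eta=1/\mathrm{poly}(n)$ lies between these results. It is needed to locate the zeros, and to treat magnets without a longitudinal field. In this regime, spectral gap bounds recently gave polynomial-time quantum algorithms for the *ground energy* of Lee–Yang Hamiltonians [RT26, BGLW26]. We consider the partition function.

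### 1.1 Contributions

A tensor with $k$ binary legs is *Lee–Yang* if the multi-affine polynomial with its entries as coefficients has no zero in the open unit polydisk. Place such a tensor $f_v$ on each vertex of a graph with $m$ edges, with one leg per incident edge, and define

$$Z(z)=\sum_{s\in\{0,1\}^m}z^{|s|}\prod_v (f_v)_{s|_v}.\tag{2}$$

We call the network *trivalent* if every tensor has at most three legs.

**Theorem 7 (Informal).** *For every trivalent Lee–Yang network and every $|z|\le1-\eta$, a quantum algorithm estimates $Z(z)$ with relative error $\epsilon$ using $\tilde O(m/(\eta\epsilon))$ steps of a quantum walk.*

After polynomial-time classical preprocessing, one step costs $\tilde O(m)$ elementary gates, or polylogarithmically many if quantum random-access gates are available. The value $Z(z)$ may be exponentially smaller than the sum of the absolute values of its terms.

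The first application is the Ising model, including fields on the unit circle that are separated from the zeros. The second is to the $n$-qubit Hamiltonians

$$H=-\sum_{i<j}\Big(J_{ij}\sigma^z_i\sigma^z_j+\sum_{a,b\in\{x,y\}}K^{ab}_{ij}\sigma^a_i\sigma^b_j\Big)-\sum_i\big(h_i\sigma^z_i+h_i^x\sigma^x_i+h_i^y\sigma^y_i\big)\tag{3}$$

with real coefficients satisfying

$$h_i\ge0,\qquad \|K_{ij}\|_{\mathrm{tr}}\le J_{ij}.\tag{4}$$

Here $\|K_{ij}\|_{\mathrm{tr}}$ is the sum of the two singular values of $K_{ij}$. Classical approximation schemes are known for some subfamilies without a sign problem [Bra15, BG17]. In (3), the transverse directions may change from term to term, and Dzyaloshinskii–Moriya couplings are allowed. We know of no basis that removes the sign problem in general. Table 1 summarizes the applications.

| Task | Earlier work | This work |
|---|---|---|
| Ising, complex field with modulus at most $1-\eta$ | polynomial for fixed $\eta,\Delta$ [LSS19] | $\tilde O(n\Delta^2/(\eta\epsilon))$ |
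| Ising, all zeros to precision $\eta$ | – | $\tilde O(n^2\Delta/\eta)$ |
| Ising, $\lambda=1$, bounded degree, uniqueness region | $\tilde O(n^{5/4}/\epsilon)$ [CH23] | $\tilde O(n/\epsilon)$ |
| $\mathrm{tr}\,e^{-\beta H}$ under (4) | sign-free subfamilies [Bra15, BG17] | polynomial, with the Gibbs state |
| Preparing Lee–Yang states | quasi-polynomial for fixed $\eta$, no leg restriction [WBGL26] | polynomial in $m,1/\eta,1/\epsilon$ for trivalent networks |

*Table 1. Here $n$ is the number of spins and $\Delta$ is the maximum degree. The $\tilde O$ bounds count quantum walk steps.*

Two limitations remain. We do not handle general tensors with four legs. Condition (4) therefore covers XXZ couplings with $|J_{xy}|\le J_z/2$, but not the isotropic Heisenberg coupling. We also prove no classical lower bound, and we do not claim that the speed-up is exponential.

### 1.2 Proof overview

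**Local scattering (Section 2.1).** Single out one leg of a tensor and write $f=f_0+x_0f_1$. The Lee–Yang property gives $|f_0|\ge|f_1|$ on the polydisk. We certify this inequality by a weighted sum of squares. Such identities are known as Agler decompositions [Agl90, Kne11], and a standard isometry argument turns them into scattering matrices. What we need in addition is that the weighted squares are themselves squares of Lee–Yang polynomials. We prove this for up to three legs. It lets us repeat the construction on the rest of the network.

**The walk (Section 2.2).** Repeating it produces a tree of smaller and smaller networks, analogous to the path trees of Godsil [God81] and Weitz [Wei06]. The scattering matrices define a walk $W$ on this tree, in the style of quantum formula evaluation [FGG08, BJY24]. The partition functions of the nodes solve a linear system for $W$. This gives

$$Z(z)=Z(0)\exp\big(m\langle\psi|\log(I-zW)|\psi\rangle\big)$$

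for a simple state $\psi$. The tree is exponentially large, but each scattering matrix depends on a single tensor.

**Estimating the logarithm (Section 3).** The $t$-th Taylor coefficient in Barvinok's method is now $-\frac mt\langle\psi|W^t|\psi\rangle$, an amplitude of a $t$-step circuit. Additive error in these coefficients gives relative error in $Z$. Estimating such spectral sums is a known quantum technique [LS20]. We give a version that is sensitive to how many zeros are near $z$.

**Applications (Section 4).** The Ising model is a trivalent network directly. For (3) we use a Trotter expansion in which each two-qubit factor splits into two three-leg tensors, similar to the gadgets of [BG17]. State preparation reduces to partition functions as in [WBGL26].

## 2 A quantum walk for Lee–Yang networks

### 2.1 Local scattering

**Definition 1.** We identify a tensor $(f_s)_{s\in\{0,1\}^k}$ with the polynomial $f(x)=\sum_sf_sx^s$. It is *Lee–Yang* if $f(x)\ne0$ whenever all $|x_j|<1$. In particular, a scalar is Lee–Yang if it is nonzero. A tensor is *self-inversive* if there is a unimodular $\omega$ with $f_{\bar s}=\omega\overline{f_s}$ for all $s$, where $\bar s$ is the bitwise complement.

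**Lemma 2 (Lee–Yang sum of squares).** *Let $f=f_0+x_0f_1$ be a Lee–Yang tensor with legs $0,\dots,k$, where $k\le2$. Then, identically in $x_1,\dots,x_k\in\mathbb C$,*

$$|f_0|^2-|f_1|^2=\sum_{i=1}^r(1-|x_{j_i}|^2)\,|\phi_i|^2+\sum_l|q_l|^2.\tag{5}$$

*Here $r\le4$, $j_i\in\{1,\dots,k\}$, each $\phi_i$ is a Lee–Yang tensor in the $k-1$ variables other than $x_{j_i}$, and the $q_l$ are multi-affine. If $f$ is self-inversive, the $\phi_i$ can be taken self-inversive and the $q_l$ omitted.*

*Proof.* For $k=0$ the claim is $|f_0|\ge|f_1|$, with equality in the self-inversive case. For $k=1$ and $f$ self-inversive, write $f_0=a+bx_1$. The left side of (5) is then $(|a|^2-|b|^2)(1-|x_1|^2)$, and $|a|\ge|b|$. The general case $k=1$ follows from $k=2$: regard $f$ as independent of $x_2$, and set $x_2=0$ in (5). So let $k=2$.

Call $K(x)=\alpha+2\,\mathrm{Re}(\gamma x)+\alpha'|x|^2$ *admissible* if $\alpha\ge\alpha'\ge0$ and $|\gamma|^2\le\alpha\alpha'$. The admissible forms are a closed convex cone, which contains $|\phi|^2$ for every one-leg Lee–Yang tensor $\phi$. Conversely, an admissible form is a sum of at most two such squares. This is clear if $\alpha'=0$. Otherwise, with $\rho=\sqrt{\alpha'/\alpha}$,

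$$K(x)=\sum_\pm\tfrac12\big(\alpha\pm|\gamma|/\rho\big)\,\big|1\pm\rho e^{i\arg\gamma}x\big|^2.$$

These two polynomials are self-inversive when $\alpha=\alpha'$. It thus suffices to place $|f_0|^2-|f_1|^2$ in the cone $\mathcal C$ of functions

$$(1-|x_1|^2)K_1(x_2)+(1-|x_2|^2)K_2(x_1)+Q,$$

where $K_1,K_2$ are admissible and $Q$ is a sum of squared moduli of multi-affine polynomials.

*Self-inversive case.* Write $f_0=a+bx_1+cx_2+dx_1x_2$, so that $f_1=\omega(\bar d+\bar cx_1+\bar bx_2+\bar ax_1x_2)$. Comparing coefficients gives the decomposition with $Q=0$ and

$$K_1(x)=\tfrac12\big(|a|^2+|c|^2-|b|^2-|d|^2\big)(1+|x|^2)+2\,\mathrm{Re}\big((\bar ac-\bar bd)x\big).$$

The form $K_2$ is obtained by exchanging $b$ and $c$. For $|x|=1$ we have $K_1(x)=|a+cx|^2-|b+dx|^2$, which is nonnegative because $f_0$ has no zero in the open bidisk. Hence $K_1$ is admissible with $\alpha=\alpha'$, and so is $K_2$.

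*General case: normalization.* The cone $\mathcal C$ is closed. Indeed, its three summands are nonnegative on the bidisk, so the integral of their sum bounds the coefficients of $K_1$, $K_2$ and $Q$. We may therefore replace $f$ by arbitrarily close Lee–Yang tensors.

Shrinking the variables makes $f$ nonzero on the closed polydisk, which is an open condition. For $j=1,2$, the polynomial $f_0\partial_jf_1-f_1\partial_jf_0$ depends only on $x_{3-j}$. A perturbation makes both of these polynomials nonzero, and a further generic shrinking moves their roots off the unit circle.

Now $R=f_1/f_0$ has modulus less than $1$ on the closed bidisk, and its modulus is largest at some $\xi$ with $|\xi_1|=|\xi_2|=1$. Replace $f_1$ by $f_1/R(\xi)$. This subtracts a positive multiple of $|f_1|^2$ from the form, so it suffices to treat the new pair. We then have $|R|\le1$ and $R(\xi)=1$, and $R$ is nonconstant on each line $x_j=\xi_j$.

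Put $A=f_0+f_1$ and $B=f_0-f_1$, so that the form equals $\mathrm{Re}(A\bar B)$. Substitute $x_j=\xi_j(y_j-1)/(y_j+1)$, and multiply $A$ and $B$ by $(y_1+1)(y_2+1)/A(\xi)$. They become multi-affine in $y$, with two properties:

- If $\mathrm{Re}\,y_1,\mathrm{Re}\,y_2\ge0$, then $\mathrm{Re}(A\bar B)\ge0$ and $(A,B)\ne(0,0)$.
- If $\mathrm{Re}\,y_1,\mathrm{Re}\,y_2>0$, then $B\ne0$, by the maximum principle.

The coefficient of $y_1y_2$ is $1$ in $A$ and $0$ in $B$. Write $B=\beta_2y_1+\beta_1y_2+\beta_0$. As $y_2\to\infty$, the ratio $B/A$ tends to $\beta_1/(y_1+\text{const})$. This limit is nonconstant and has nonnegative real part for $\mathrm{Re}\,y_1>0$, so $\beta_1>0$. Similarly $\beta_2>0$. After rescaling $y_1$, $y_2$ and the pair $(A,B)$ by positive constants, we may assume $\beta_1=\beta_2=1$, with $y_1y_2$ still having coefficient $1$ in $A$. The second property gives $\mathrm{Re}\,\beta_0\ge0$.

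*General case: the decomposition.* On the line $B=0$, the polynomial $A$ is a quadratic with leading coefficient $-1$. So $A$ and $B$ have a common zero $(y_1,y_2)=(-t_2,-t_1)$, where $t_1+t_2=\beta_0$. Set $u_1=y_2+t_1$ and $u_2=y_1+t_2$. Then $B=u_1+u_2$, and $A$ is $u_1u_2$ plus a linear form in $(u_1,u_2)$. Since $u_1u_2\bar B=u_2|u_1|^2+u_1|u_2|^2$, we obtain

$$\mathrm{Re}(A\bar B)=\mathrm{Re}(y_1)\,|u_1|^2+\mathrm{Re}(y_2)\,|u_2|^2+Q(u_1,u_2)\tag{6}$$

for a Hermitian form $Q$ on $\mathbb C^2$.

Let $\tau_j=\mathrm{Re}\,t_j$. Taking $y$ imaginary shows that $Q(u_1,u_2)\ge0$ whenever $\mathrm{Re}\,u_j=\tau_j$ for both $j$. By the first property, $(\tau_1,\tau_2)\ne(0,0)$. So for every nonreal $\rho$ there is $u_2\ne0$ with $\mathrm{Re}\,u_2=\tau_2$ and $\mathrm{Re}(\rho u_2)=\tau_1$. Hence $Q(\rho,1)\ge0$, and $Q$ is positive semidefinite by continuity.

One of $\tau_1,\tau_2$ may be negative, but their sum is not. Choose $\tau'_1,\tau'_2\ge0$ with the same sum and with $\tau'_j\le|\tau_j|$, and put $t'_j=\tau'_j+i\,\mathrm{Im}\,t_j$. The first two terms of (6) equal

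$$\sum_{j=1,2}\mathrm{Re}(y_j)\Big(|y_{3-j}+t'_j|^2+\tau_j^2-\tau_j'^2\Big).$$

The polynomials $y+t'_j$ and the nonzero constants have no zero in the right half-plane. Finally, undo the substitution, using $1-|x_j|^2=4\,\mathrm{Re}(y_j)/|y_j+1|^2$. The result lies in $\mathcal C$. ∎

For a multi-affine $h=\sum_sh_sx^s$ and a vector $g=(g_s)$, write $h[g]=\sum_sh_sg_s$.

**Corollary 3 (Scattering matrix).** *In the setting of Lemma 2, there is a matrix $U$ of size $(r+1)\times(r+1)$, with $\|U\|\le1$, such that for all $g$,*

$$U\big(f_0[g],\ (x_{j_1}\phi_1)[g],\dots,(x_{j_r}\phi_r)[g]\big)=\big(f_1[g],\ \phi_1[g],\dots,\phi_r[g]\big).$$

*If $f$ is self-inversive, $U$ can be taken unitary.*

*Proof.* The functions $x^s\bar x^t$ are linearly independent, so (5) remains true when each $x^s$ is replaced by $g_s$. The output vector above is therefore no longer than the input vector. Both are linear in $g$, so the map from one to the other is a well-defined contraction on a subspace. Extend it by zero on the orthogonal complement. If there are no $q_l$, the map is an isometry and extends to a unitary. ∎

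### 2.2 The walk operator

Fix a trivalent Lee–Yang network with $m\ge1$ edges. Subdivide each edge $e$ into halves $e_1,e_2$ by inserting the identity tensor $1+x_1x_2$. For each $e$ we build a rooted tree. Each non-root node is a trivalent Lee–Yang network with exactly one *dangling* edge, meaning an edge with a single endpoint.

> **Construction 1: the tree of the edge $e$.**
>
> 1. The root has four children $(j,\pm)$, for $j\in\{1,2\}$. In child $(j,\pm)$, the identity tensor on $e$ is deleted, $e_j$ dangles, and $e_{3-j}$ is capped with the one-leg tensor $1\pm x$.
> 2. The root acts on its children by the unitary $U_{\rm root}|j,\pm\rangle=\mp|3-j,\mp\rangle$.
> 3. At a non-root node $N$, let $f$ be the tensor at the end of the dangling edge, and take that edge as leg $0$. Apply Lemma 2 to $f$.
> 4. Give $N$ children $N_1,\dots,N_r$. To obtain $N_i$, delete the dangling edge, detach leg $j_i$ so that it dangles, and replace $f$ by $\phi_i$.
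> 5. Let $U_N$ be the matrix of Corollary 3, acting on $|N\rangle,|N_1\rangle,\dots,|N_r\rangle$.

Step 4 removes an edge, so the depth is at most $2m$. Nodes reached by different paths are regarded as distinct. Our Hilbert space has one basis vector for each non-root node of the $m$ trees.

Let $U_{\rm odd}$ be the direct sum of the $U_N$ over nodes of odd depth. Let $U_{\rm even}$ be the direct sum over nodes of even depth, including the roots. In each sum the blocks partition the basis. Define

$$V=U_{\rm even}U_{\rm odd},\qquad W=V^2,\qquad |\psi\rangle=\frac1{\sqrt m}\sum_e|\psi_e\rangle,$$

where $|\psi_e\rangle$ is the uniform superposition of the four children of the root for $e$.

**Theorem 4 (Spectral Lee–Yang theorem).** *We have $\|W\|\le1$, and for $|z|<1$,*

$$Z(z)=Z(0)\exp\big(m\langle\psi|\log(I-zW)|\psi\rangle\big)\ne0.\tag{7}$$

*If all tensors are self-inversive, then $W$ is unitary and $Z$ has $m$ zeros $z_1,\dots,z_m$, all on the unit circle. In that case the spectral measure of $W$ in the state $\psi$ is uniform on the multiset $\{1/z_i\}$.*

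*Proof.* Let $0<|z|<1$ and $w^4=z$. In the subdivided networks, give weight $w^2$ to every edge with value $1$, including a dangling edge. Let $Z_N^s$ be the partition function of $N$ with its dangling edge fixed to $s$.

*Non-root nodes.* Let $g$ be the tensor obtained by contracting all of $N$ except $f$ and the dangling edge. It includes the weights of the edges on legs $1,\dots,k$ of $f$. Then

$$Z_N^0=f_0[g],\quad Z_N^1=w^2f_1[g],\quad Z_{N_i}^0=\phi_i[g],\quad Z_{N_i}^1=(x_{j_i}\phi_i)[g].$$

For $N$ at depth $d$, put $D_N=w^{d-1}Z^0_N$ and $R_N=w^{d-2}Z_N^1$. Corollary 3 becomes

$$wU_N(D_N,R_{N_1},\dots,R_{N_r})=(R_N,D_{N_1},\dots,D_{N_r}).\tag{8}$$

*The root.* Delete the identity tensor on $e$, and let $g_{st}$ be the partition function with $(e_1,e_2)=(s,t)$. Then $Z=g_{00}+g_{11}$, and

$$Z^s_{(1,\pm)}=g_{s0}\pm g_{s1},\qquad Z^s_{(2,\pm)}=g_{0s}\pm g_{1s}.$$

Hence $Z^0_{(j,\pm)}\mp Z^1_{(3-j,\mp)}=Z$ for all four children. At depth one, this reads

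$$D-wU_{\rm root}R=2Z\,\psi_e.\tag{9}$$

We also have $\langle\psi_e|D\rangle=2g_{00}$.

*The linear system.* On the tree of $e$, let $p$ have entries $D_N$ at odd depth and $R_N$ at even depth. Let $q$ have entries $R_N$ at odd depth and $D_N$ at even depth. Equations (8) and (9) give

$$wU_{\rm odd}\,p=q,\qquad wU_{\rm even}\,q=p-2Z\psi_e.$$

So $(I-w^2V)p=2Z\psi_e$. Since $\|V\|\le1$, we conclude that

$$Z(z)\,\langle\psi_e|(I-w^2V)^{-1}|\psi_e\rangle=g_{00}.$$

The quantity $g_{00}$ is the part of the sum (2) with $s_e=0$, so it depends on $w$ only through $z$. Averaging the identities for $w$ and $iw$ gives $Z(z)\langle\psi_e|(I-zW)^{-1}|\psi_e\rangle=g_{00}$.

Sum over $e$. On the right, a configuration $s$ is counted $m-|s|$ times, so

$$mZ(z)\,\langle\psi|(I-zW)^{-1}|\psi\rangle=mZ(z)-zZ'(z).$$

Equivalently, $Z'=-mZ\sum_{t\ge1}z^{t-1}\langle\psi|W^t|\psi\rangle$. Solving this equation gives (7), because $Z(0)=\prod_vf_v(0)\ne0$.

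*Self-inversive networks.* By Lemma 2, all tensors in the trees are self-inversive, so $W$ is unitary. The coefficient of $z^m$ in $Z$ has modulus $|Z(0)|$, so $\prod_i|z_i|=1$. No zero lies in the open disk, so all lie on the circle. Comparing Taylor coefficients in (7) gives $\langle\psi|W^t|\psi\rangle=\frac1m\sum_iz_i^{-t}$ for all $t\ge1$. These moments determine a probability measure on the circle. ∎

A *block encoding* of a contraction $T$ is a circuit that applies $T$ when its ancillas start and end in $|0\rangle$. A *step* is one controlled use of a block encoding of $W$ or $W^\dagger$, or one preparation of $\psi$ or its inverse. We assume that tensor entries are algebraic numbers of bounded degree, for example complex rationals.

**Proposition 5 (Cost of a step).** *After classical preprocessing polynomial in the input length and $\log(1/\xi)$, a step can be implemented with error $\xi$ using $\mathrm{polylog}(m/\xi)$ elementary and quantum random-access gates. Without random-access gates, $m\cdot\mathrm{polylog}(m/\xi)$ gates suffice.*

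*Proof.* Along a path in a tree, a vertex holds either its original tensor or one of $O(1)$ tensors $\phi_i$ with at most one leg. So each vertex needs $O(1)$ matrices. The valid choices of the $\phi_i$ and of these matrices form a nonempty semialgebraic set, with bounded degree and boundedly many variables. An exact point of this set can be found in polynomial time [BPR06]. We store unitary dilations of the matrices to $O(\log(1/\xi))$ bits.

Encode a node by its edge $e$, its depth, its dangling edge, a table of the replaced tensors, and a stack of past choices and overwritten entries. The encoding is a function of the node. Moving to child $i$ takes $O(1)$ memory accesses and pushes $i$ onto the stack. Popping reverses the move.

To apply $U_{\rm odd}$, use an index register initialized to $0$. If the depth is even, move to the parent and pop the child index into this register. Apply the dilation of $U_N$ to the register and a fresh ancilla. Then move to the indicated child if the register is nonzero. The control bit of each move can be erased, because it is determined by the index on one side of the move and by the depth parity on the other. The operator $U_{\rm even}$ is handled in the same way.

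The state $\psi$ is uniform over $4m$ explicit nodes. A random access to this memory can be simulated with $m\cdot\mathrm{polylog}(m/\xi)$ elementary gates. ∎

Errors add over the steps, so an inverse-polynomial $\xi$ suffices. From now on we treat steps as exact.

## 3 Logarithm estimation

Let $T$ be a block-encoded contraction. For $\theta\in(0,1]$, define

$$B_\theta=\theta T\big(I-(1-\theta)T\big)^{-1}=\sum_{t\ge1}\theta(1-\theta)^{t-1}T^t.$$

This is a convex combination of powers of $T$, and applying it takes about $1/\theta$ uses of $T$. Small values of $\theta$ are expensive, but they also have small amplitude. The next algorithm balances these two effects.

> **Algorithm 2: logarithm estimator, with parameters $\kappa$ and $\delta$.**
>
> 1. Set $J=\lceil\log_2(\kappa/\sqrt\delta)\rceil$.
> 2. Compute an estimate $\tilde\mu$ of $\langle\psi|T|\psi\rangle$ with error $\delta/4$, by amplitude estimation on Hadamard tests.
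> 3. For $j=1,\dots,J$ and $k=0,\dots,3$, use amplitude estimation to compute an estimate $\tilde p_{jk}$, with error $\delta/(16J)$, of
> $$p_{jk}=\mathbb E_\theta\,\big\|\tfrac12(B_\theta^\dagger+i^kB_\theta)\psi\big\|^2,$$
> where $\log_2\theta$ is uniform in $[-j,1-j]$.
> 4. Output $\tilde L=-\tilde\mu-\ln2\,\sum_{j,k}i^{-k}\tilde p_{jk}$.

**Proposition 6 (Logarithm estimator).** *Let $\kappa\ge1$ and $\delta\in(0,1)$. Suppose that $\|(I-rT)^{-1}\psi\|\le\kappa$ and $\|(I-rT^\dagger)^{-1}\psi\|\le\kappa$ for all $r\in[0,1)$. Then the limit*

$$L=\lim_{r\uparrow1}\langle\psi|\log(I-rT)|\psi\rangle$$

*exists, and Algorithm 2 satisfies $|\tilde L-L|\le\delta$ with probability at least $2/3$. It uses the circuits for $T$ and $\psi$, and their inverses, $\tilde O(\kappa/\delta)$ times.*

*Proof.* The second derivative of $r\mapsto\langle\psi|\log(I-rT)|\psi\rangle$ is $-\langle\psi|T^2(I-rT)^{-2}|\psi\rangle$. Its modulus is at most $\kappa^2$ by Cauchy–Schwarz. Taylor's formula with integral remainder shows that $L$ exists and that

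$$L=-\langle\psi|T|\psi\rangle-\int_0^1\langle\psi|B_\theta^2|\psi\rangle\,\frac{d\theta}\theta.$$

Both $\|B_\theta\psi\|$ and $\|B_\theta^\dagger\psi\|$ are at most $\theta\kappa$. The range $\theta\le2^{-J}$ therefore contributes at most $4^{-J}\kappa^2/2\le\delta/2$. By the polarization identity, the integral over $[2^{-j},2^{1-j}]$ equals $\ln2\,\sum_ki^{-k}p_{jk}$. If all estimates are accurate, the total error is at most $\delta/2+\delta/4+\delta/4$.

Step 2 costs $O(1/\delta)$. For step 3, let $\delta'=\delta/(32J)$. Truncate the series for $B_\theta$ after $O(2^j\log(1/\delta'))$ terms. Since $\theta\,\partial_\theta B_\theta=B_\theta-B_\theta^2$ has norm at most $2$, we may also draw $\log_2\theta$ from a grid of mesh $\Theta(\delta')$. Lemma A.2 then gives a circuit with $\tilde O(2^j)$ uses of $T$ and $T^\dagger$ whose acceptance probability is within $\delta'$ of $p_{jk}$.

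We have $p_{jk}\le(2^{1-j}\kappa)^2$, and $2^{1-j}\kappa>\sqrt\delta$ because $j\le J$. So the acceptance probability is $O(4^{-j}\kappa^2)$. Apply Lemma A.1 with $M=CJ2^{-j}\kappa/\delta$ iterations, for a large constant $C$. Since $M\ge CJ/(2\sqrt\delta)$, both error terms in that lemma are at most $\delta'/2$. The cost is $M\cdot\tilde O(2^j)=\tilde O(\kappa/\delta)$ for each pair $(j,k)$. Taking medians of $O(\log(J+1))$ repetitions makes all estimates accurate with probability at least $2/3$. ∎

## 4 Partition function estimation

We first combine the walk with the estimator. We then apply the result to classical and quantum magnets.

### 4.1 General algorithm

**Theorem 7 (Partition function estimator).** *Consider a trivalent Lee–Yang network with $m$ edges. Let $\epsilon\in(0,1)$, $\eta\in(0,1]$ and $z\in\mathbb C$ be given, and assume one of the following:*

*(a) $|z|\le1-\eta$;*

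*(b) all tensors are self-inversive, $|z|\le1$, and the zeros satisfy $\frac1m\sum_i|z-z_i|^{-2}\le\eta^{-2}$.*

*Then a quantum algorithm outputs $\tilde Z$ with $|\tilde Z-Z(z)|\le\epsilon|Z(z)|$, with probability at least $2/3$, using $\tilde O(m/(\eta\epsilon))$ steps.*

*Proof.* Take $T=zW$ and $\kappa=2/\eta$. In case (a), the hypothesis of Proposition 6 holds because $\|T\|\le1-\eta$.

In case (b), note that for $|y|\le1$ and $r\in[0,1)$ we have $|1-y|\le|1-ry|+(1-r)\le2|1-ry|$. Theorem 4 then gives

$$\|(I-rT)^{-1}\psi\|^2=\frac1m\sum_i|1-rz/z_i|^{-2}\le\frac4{\eta^2}.$$

The same bound holds for $T^\dagger$, since $T$ is normal.

In both cases $Z(z)=Z(0)e^{mL}$, by (7) and continuity. Run Algorithm 2 with $\delta=\epsilon/(2m)$ and output $Z(0)e^{m\tilde L}$. The relative error is at most $e^{\epsilon/2}-1\le\epsilon$. ∎

Taking medians of the real and imaginary parts of $\tilde L$ reduces the failure probability to $\xi$, at the cost of a factor $O(\log(1/\xi))$.

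A network with $n$ dangling edges defines an unnormalized $n$-qubit state $\Psi$. Its amplitude on a basis state is the sum (2) with the dangling edges fixed accordingly. The next proof follows the use of Grover–Rudolph state preparation [GR02] in [WBGL26], with Theorem 7 in place of Barvinok's method.

**Theorem 8 (State preparation).** *Let $\Psi$ be defined by a trivalent Lee–Yang network with $m$ edges, $n$ of them dangling, all with activity $z=1-\eta$. Then $\Psi/\|\Psi\|$ can be prepared with error $\epsilon$ using $\tilde O(n^2m/(\eta\epsilon))$ steps of walks on networks with $O(m)$ edges.*

*Proof.* For $\tau\in\{+,-\}^k$, let $P(\tau)=\|(\langle\tau|\otimes I)\Psi\|^2$, where $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. Take the network and its complex conjugate. Cap the first $k$ dangling edges of each with the tensors $1+\tau_ix$, and join the remaining pairs through identity tensors. The result is a trivalent Lee–Yang network with value $2^kP(\tau)$. For $k=n$, capping a single copy gives $2^{n/2}\langle\tau|\Psi\rangle$. All these numbers are nonzero by Theorem 4, and Theorem 7 estimates them.

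Prepare the qubits one at a time. Controlled on the prefix $\tau$, put the next qubit in the state $\cos\vartheta\,|+\rangle+\sin\vartheta\,|-\rangle$, where $\tan\vartheta=\sqrt{P(\tau-)/P(\tau+)}$. At the end, apply the phase of $\langle\tau|\Psi\rangle$. With exact angles this prepares $\Psi/\|\Psi\|$.

To obtain an angle, run Theorem 7 coherently with relative error $\xi$ and failure probability $\xi^2$. The prefix only selects signs in one-leg tensors, so the walk can be controlled on it. Rotate by the estimated angle, and then undo the estimation. For each $\tau$ the result is within $O(\xi)$ of the ideal one, and different $\tau$ are orthogonal. The $n+1$ stages have total error $O(n\xi)$, so $\xi=\Theta(\epsilon/n)$ suffices. ∎

### 4.2 Applications

**Ferromagnetic Ising model.** For many fields on the unit circle, approximating $|Z_G|$ is #P-hard even on graphs of maximum degree three [BGPR22, Theorem 1]. The next theorem shows that a quantum computer can handle such a field whenever the given graph has no zero very close to it.

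**Theorem 9 (Ising model).** *Let $G$ have $n$ vertices, maximum degree $\Delta\ge1$ and weights $b_{uv}\in[0,1]$. Let $\epsilon,\eta\in(0,1)$. Each of the following can be done with probability at least $2/3$.*

1. *If $\lambda\in\mathbb C$ is at distance at least $\eta$ from every zero of $Z_G$, then $Z_G(\lambda)$ can be estimated with relative error $\epsilon$ in $\tilde O(n\Delta^2/(\eta\epsilon))$ steps. The same bound holds for vertex-dependent complex fields with all $|\lambda_v|\le1-\eta$.*
2. *The $n$ zeros of $Z_G$ can be listed with multiplicity, each with error $\eta$, in $\tilde O(n^2\Delta/\eta)$ steps.*
3. *$Z_G(1)$ can be estimated with relative error $\epsilon$ in $\tilde O((n+|E|)^{3/2}/\epsilon)$ steps. If $\Delta\ge3$ and $b>(\Delta-2)/\Delta$ are fixed and all $b_{uv}\ge b$, then $\tilde O(n/\epsilon)$ steps suffice.*

*Proof.* The equality tensors $1+x_1\cdots x_k$ are self-inversive and Lee–Yang. So is the edge tensor $1+b(x_1+x_2)+x_1x_2$ for $b\in[0,1]$, because $|1+bx|^2-|b+x|^2=(1-b^2)(1-|x|^2)$.

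Replace each vertex $v$, of degree $d_v$, by a path of equality tensors with at least $d_v$ internal vertices. Attach the $d_v$ edge tensors to distinct internal vertices. By choosing the length of the path, we can make the number $k_v$ of network edges that carry the spin $s_v$ any integer $k_v\ge2d_v+1$. The network is trivalent, and its value is (1) with field $z^{k_v}$ at $v$. If all $k_v$ equal $k=2\Delta+1$, then $m=nk$ and $Z(z)=Z_G(z^k)$.

*Part 1.* Suppose that $|\lambda|\le1$, and choose $z$ with $z^k=\lambda$. Since $|z^k-z_i^k|\le k|z-z_i|$, every zero of $Z$ is at distance at least $\eta/k$ from $z$. Apply Theorem 7(b). If $|\lambda|>1$, use $Z_G(\lambda)=\lambda^nZ_G(1/\lambda)$. The point $1/\lambda$ is at distance at least $\max(\eta,|\lambda|-1)/|\lambda|\ge\eta/2$ from the zeros.

For vertex-dependent fields, take $z=1-\eta/k$, so that $z^k\ge1-\eta$. Replace one end of the path of $v$ by the Lee–Yang tensor $1+\lambda_vz^{-k}x$, and apply Theorem 7(a).

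*Part 2.* Let $a_1\le\dots\le a_n$ in $(0,\pi]$ be the absolute values of the arguments of the zeros of $Z_G$. Nonreal zeros come in conjugate pairs, so the zeros are $e^{\pm ia_j}$ with alternating signs.

By Theorem 4, the spectral measure of $W^k$ in $\psi$ is uniform on the inverses of these zeros. Lemma A.3 therefore gives a uniformly random $a_j$, with error $\eta$, in $\tilde O(k/\eta)$ steps. Draw $S=\Theta(n^2)$ samples, each with failure probability $1/(10S)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.9$ the empirical distribution function of the exact samples is everywhere within $1/(4n)$ of the true one. Its $(j-\frac12)/n$-quantile is then exactly $a_j$, for every $j$. Changing each sample by at most $\eta$ changes each quantile by at most $\eta$.

*Part 3.* Take $k_v=2d_v+1$, so that $m=n+4|E|$. Let $\chi$ be the variance of $\sum_vk_vs_v$ under the Gibbs distribution at $\lambda=1$. Since $|z_i|=1$,

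$$\chi=(z\partial_z)^2\log Z\,\big|_{z=1}=\sum_i\frac{-z_i}{(1-z_i)^2}=\sum_i\frac1{|1-z_i|^2}.$$

The variable lies in $[0,m]$, so $\chi\le m^2$. Theorem 7(b) applies with $\eta=m^{-1/2}$.

In the second case, $\rho=(1-b)/(1+b)$ is less than $1/(\Delta-1)$. The covariance of $s_u$ and $s_v$ is at most the sum of $\rho^{\text{length}}$ over self-avoiding paths from $u$ to $v$ [Fis67]. Hence $\chi=O(n)$, and Theorem 7(b) applies with constant $\eta$. ∎

**Quantum magnets.** Let $\Gamma$ be the sum of the absolute values of the coefficients in (3). The *thermofield double* is the normalized state proportional to $\sum_{s,t}\langle s|e^{-\beta H/2}|t\rangle\,|s\rangle|t\rangle$. Discarding its second register leaves the Gibbs state.

**Theorem 10 (Quantum magnets).** *Let $H$ satisfy (3) and (4), on any interaction graph. Let $\beta\ge0$ and $\epsilon\in(0,1)$. In time polynomial in the input length, $\beta\Gamma$ and $1/\epsilon$, a quantum computer can estimate $\mathrm{tr}\,e^{-\beta H}$ with relative error $\epsilon$ and success probability at least $2/3$. It can also prepare the thermofield double with error $\epsilon$ within such a time bound.*

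*Proof. Decomposing $H$.* Let $\sigma^\varphi=\cos\varphi\,\sigma^x+\sin\varphi\,\sigma^y$ and $a_\varphi=\sigma^z+i\sigma^\varphi$. Then

$$\sigma^z\otimes\sigma^z+\sigma^\varphi\otimes\sigma^{\varphi'}=\tfrac12\big(a_\varphi\otimes a_{\varphi'+\pi}+a_{\varphi+\pi}\otimes a_{\varphi'}\big).\tag{10}$$

The singular value decomposition of $K_{ij}$ writes the coupling of $i$ and $j$ as a nonnegative combination of two operators of the form (10), plus $(J_{ij}-\|K_{ij}\|_{\rm tr})\,\sigma^z\otimes\sigma^z$. The last coefficient is nonnegative by (4), and $\sigma^z\otimes\sigma^z$ is itself an average of two operators (10). Therefore

$$-H=\sum_{l=1}^Mc_lO_l,\qquad c_l\ge0,\qquad M=O(n^2),\qquad\sum_lc_l\|O_l\|=O(\Gamma),$$

where each $O_l$ is $\sigma^z$, $\sigma^\varphi$ or $a_\varphi\otimes a_{\varphi'}$. We include the term $\sigma_i^z$ for every $i$, even if its coefficient is zero.

*The gates are trivalent networks.* Associate with a $2\times2$ matrix $F$ the polynomial $\sum_{s,t}F_{st}x^sy^t$, and let $c\in[0,1]$. The gate $I+c\sigma^z$ gives $(1+c)+(1-c)xy$, which is Lee–Yang. The gate $I+c\sigma^\varphi$ gives the Ising edge tensor in the variables $e^{i\varphi}x$ and $e^{-i\varphi}y$.

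For the third type, put $x'=ie^{i\varphi}x$ and $y'=ie^{-i\varphi}y$. The polynomials of $I$ and $a_\varphi$ are $1-x'y'$ and $(1+x')(1+y')$. Consider the three-leg tensor

$$F_{c,\varphi}=(1+x_0)I+c(1-x_0)a_\varphi.$$

Dividing its polynomial by $(1+x_0)(1+x')(1+y')$ gives

$$\frac12\cdot\frac{1-x'}{1+x'}+\frac12\cdot\frac{1-y'}{1+y'}+c\,\frac{1-x_0}{1+x_0}.$$

This has positive real part on the open polydisk, so $F_{c,\varphi}$ is Lee–Yang. Joining leg $0$ of $F_{c,\varphi}$ to leg $0$ of $\frac12F_{1,\varphi'}$ gives exactly $I+c\,a_\varphi\otimes a_{\varphi'}$.

*Trotter and damping errors.* Let $\ell\ge2$ be even and large enough that every $\beta c_l/\ell\le1$. Put $G_0=e^{-\beta H/\ell}$ and $S=\prod_l(I+\beta c_lO_l/\ell)$. Let $S_z$ be obtained from $S$ by giving activity $z=1-\eta$ to the output edges and internal edges of all gates. This changes each gate by $O(\eta)$ in operator norm. When $\beta\Gamma/\ell\le1$ and $M\eta\le1$, we get

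$$S_z=G_0(I+\mathcal E),\qquad\|\mathcal E\|=O\big((\beta\Gamma/\ell)^2+M\eta\big).$$

Choose $\ell=\Theta((1+\beta\Gamma)^2/\epsilon)$ and $\eta=\Theta(\epsilon/(M\ell))$ so that $(1+\|\mathcal E\|)^\ell-1\le\epsilon/10$ and $n\eta\le\epsilon/10$.

Expand $S_z^t$, for $t\in\{\ell/2,\ell\}$. By Hölder's inequality for Schatten norms, a term with $k$ factors $\mathcal E$ has $(\ell/t)$-norm at most $\|\mathcal E\|^k\|G_0\|_\ell^t$. Since $\|G_0\|_\ell^\ell=\mathrm{tr}\,e^{-\beta H}$, summing the terms with $k\ge1$ gives

$$\big|\mathrm{tr}\,S_z^\ell-\mathrm{tr}\,e^{-\beta H}\big|\le\tfrac\epsilon{10}\,\mathrm{tr}\,e^{-\beta H},\qquad\big\|S_z^{\ell/2}-e^{-\beta H/2}\big\|_2\le\tfrac\epsilon{10}\,\big\|e^{-\beta H/2}\big\|_2.$$

*The algorithms.* The number $\mathrm{tr}\,S_z^\ell$ is the value at $z$ of a trivalent Lee–Yang network with $O(M\ell)$ edges. Theorem 7(a), with relative error $\epsilon/2$, proves the first claim.

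For the second claim, view $S_z^{\ell/2}$ as a network with $2n$ dangling edges. Giving activity $z$ to its input edges multiplies it by a contraction within $n\eta$ of the identity. The resulting vector has relative distance at most $\epsilon/5$ from $e^{-\beta H/2}$. After normalization it is within $2\epsilon/5$ of the thermofield double. Apply Theorem 8 with error $\epsilon/2$. ∎

## A Algorithmic primitives

The proofs use three standard tools.

**Lemma A.1 (Amplitude estimation [BHMT02]).** *If a circuit accepts with probability $p$, then $O(M)$ uses of the circuit and its inverse give an estimate $\tilde p$ with $|\tilde p-p|\le2\pi\sqrt p/M+\pi^2/M^2$, with probability at least $8/\pi^2$.*

**Lemma A.2 (Convex combinations [CW12]).** *Given a block encoding of $T$, any convex combination of unimodular multiples of $T^t$ and $(T^\dagger)^t$, with $t\le D$, has a block encoding that makes $O(D)$ controlled calls to the given one and its inverse. If the combination is $C$ and the input is $\psi$, the ancillas return to zero with probability $\|C\psi\|^2$.*

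In Section 3 the coefficients are geometric. When $D$ is a power of two, their square roots form a product state over the bits of $t-1$, so preparing them costs only polylogarithmically many gates.

**Lemma A.3 (Phase estimation [Kit95]).** *Given a unitary $U$ and a state $\psi$, one can sample from the spectral measure of $U$ in $\psi$, with angular error at most $\eta$ except with probability $\xi$, using $O(\log(1/\xi)/\eta)$ controlled applications of $U$.*
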